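# An Exact Criterion for Lagrangian Multipliers at Efficient Solutions of Separable Closed Convex Vector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider set-valued vector optimization with m objectives and with equality and inequality constraints, the data being closed and convex in separable Banach spaces. Without any constraint qualification, we give an algebraic condition that is necessary and sufficient for an efficient solution to have a Lagrangian multiplier. Multipliers are linear operators, not required to be continuous or positive, and inequalities enter the Lagrangian with their slack. A multiplier exists if and only if one exists on every subspace of constraint values of dimension at most m, and m cannot be lowered. The proof rests on a new alternative theorem. If separability is dropped, or if closed convexity is replaced by generalized subconvexlikeness, the existence of a multiplier can be equivalent to the continuum hypothesis.

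**Key words:** Efficient solutions, alternative theorems, optimality conditions, Lagrangian multipliers, real linear spaces, continuum hypothesis.

## 1. Introduction

Multiplier theorems for set-valued problems go back to Borwein [1] and Corley [2]. Huang and Li [3] worked in linear spaces without topology. Under generalized subconvexlikeness and conditions of Slater type, they obtained operator multipliers for weakly efficient solutions. Adán and Novo [4] and Hernández, Jiménez and Novo [5] treated proper efficiency in linear spaces by means of relative algebraic interiors. For recent work on algebraic convex calculus and scalar duality, see [6, 7].

These results leave a basic question open: exactly when does an *efficient* solution have a linear multiplier? Slater's condition does not guarantee one, even in finite dimensions. The usual remedies change the form of the answer. Martínez-Legaz [8] uses lexicographic duality, and García-Castaño and Melguizo Padial [9] replace operators by convex processes. For one objective and finitely many constraints the exact answer is classical: the value function must have no directional derivative equal to −∞ [10, Corollary 29.1.2].

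We answer the question for closed convex problems in separable Banach spaces with m objectives. As in [3], multipliers need not be continuous. Unlike [3], we keep the slack of the inequality in the Lagrangian and impose no sign on its multiplier; Example 4.1 shows why. Starting from the cone generated by the problem, we repeatedly pass to the directions of the lines that it contains. This gives subspaces \(Y=Y_0\supset Y_1\supset\cdots\) of the objective space. Theorem 4.1 says that the following are equivalent:

- a multiplier exists;
- a multiplier exists on every subspace of constraint values of dimension at most m;
- \(\dim Y_{k+1}<m-k\) for every \(k<m\) such that \(Y_k\) contains a nonzero positive vector.

To our knowledge, the last criterion is new even in finite dimensions.

The case m = 1 needs only an argument with convex series of the kind found in [11]. The difficulty begins at m = 2. The subspaces \(Y_k\) come from an algebraic form of facial reduction [12], and in infinite dimensions no single functional need expose the reduced face. Since the functionals are discontinuous, the Lindelöf argument used for the Kreps–Yan theorem [13] is not available either. Theorem 2.1 overcomes this. Its proof was suggested by the fusion arguments of descriptive set theory [14].

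Section 2 proves the alternative theorem. Section 3 derives optimality conditions, allowing infinitely many objectives, and Section 4 proves the main theorem. Section 5 shows what happens when its hypotheses are removed.

## 2. Notations and Preliminaries

All spaces are real, and \(E^*\) is the algebraic dual of \(E\). Convex cones contain 0, and \(\operatorname{cone}B=\{tb\mid t\ge0,\ b\in B\}\). A convex subcone \(N\) of a convex cone \(C\) is a *face* if \(c,c'\in C\) and \(c+c'\in N\) imply \(c,c'\in N\). For \(a\in\mathbb R^r\), write \(a>_{\rm lex}0\) if \(a\ne0\) and its first nonzero coordinate is positive.

Let \(C\) be a convex cone in a linear space \(E\).

**Definition 2.1** For a convex cone \(N\subset E\), put
\[
\operatorname{dir}N=\{e\in E\mid c+\mathbb Re\subset N\text{ for some }c\in N\}.
\]
Define \(E_0=E\), \(C_0=C\), and
\[
E_{k+1}=\operatorname{dir}C_k,\qquad C_{k+1}=C\cap E_{k+1}.
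\]

By adding base points \(c\), one sees that finitely many vectors of \(\operatorname{dir}N\) have a common base point, and that \(\operatorname{dir}N\) is a subspace of \(N-N\). Hence the sequences \((E_k)\) and \((C_k)\) decrease.

**Definition 2.2** For \(f=(f_1,\dots,f_r)\in(E^*)^r\), put
\[
N_0(f)=C,\qquad N_k(f)=N_{k-1}(f)\cap\ker f_k .
\]
Let \(\Lambda_r\) be the set of \(f\) with \(f\ge_{\rm lex}0\) on \(C\), that is, with \(f_k\ge0\) on \(N_{k-1}(f)\) for every \(k\). We say that \(g\in\Lambda_r\) *refines* \(f\in\Lambda_r\) if \(N_k(g)\subset N_k(f)\) for all \(k\le r\).

For \(f\in\Lambda_r\), each \(N_k(f)\) is a face of \(C\).

**Lemma 2.1**

(i) Each \(C_k\) is a face of \(C\).

(ii) If \(N\) is a face of \(C\), \(c\in N\), and \(c+ne\in C\) for all \(n\in\mathbb Z\), then \(e\in\operatorname{dir}N\).

(iii) \(C_k\subset N_k(f)\) for \(f\in\Lambda_r\) and \(k\le r\).

**Proof.** (i) Assume that \(C_k\) is a face. Let \(a,a'\in C\) and \(a+a'\in C_{k+1}\). Then \(a,a'\in C_k\), and \(c+\mathbb R(a+a')\subset C_k\) for some \(c\). For \(t\ge0\), both \(c+ta\) and \(c-ta=c-t(a+a')+ta'\) belong to \(C_k\). So \(a\in C_{k+1}\), and likewise \(a'\in C_{k+1}\).

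(ii) By convexity, \(c\pm te\in C\) for all \(t\). These two points have sum \(2c\in N\), so they belong to \(N\).

(iii) If \(C_{k-1}\subset N_{k-1}(f)\), then \(f_k\ge0\) on \(C_{k-1}\). Hence \(f_k\) vanishes on \(\operatorname{dir}C_{k-1}\), and \(C_k\subset N_k(f)\). □

To state our hypothesis, we regard \(E\) as a linear subspace of some Hausdorff topological vector space \(\tilde E\). This topology will not occur in any conclusion.

**Definition 2.3** A subset of \(\tilde E\) is *representable* if it is the image of a closed convex subset of a separable Banach space under a continuous linear map.

Finite sums of representable sets are representable. Such sets need not be closed, and need not have relative algebraic interior points.

**Lemma 2.2** Let \(\Omega\ne\emptyset\) be representable, and let \(e\in\tilde E\). Then \(\operatorname{cone}(\Omega-e)=A(\hat C)\), where \(\hat C\) is a closed convex cone in a separable Banach space \(X\), and \(A:X\to\tilde E\) is continuous and linear.

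**Proof.** Write \(\Omega=A_0(S)\) as in Definition 2.3. Put
\[
\hat C=\{(x,t,\rho)\mid t,\rho\ge0,\ x\in tS,\ \|x\|\le\sqrt{t\rho}\},\qquad A(x,t,\rho)=A_0x-te .
\]
Then \(\hat C\) is a convex cone with the required image. It is closed, because a limit point with \(t>0\) has \(x/t\in S\), and one with \(t=0\) has \(x=0\). □

For the rest of this section, \(C\) is representable. We fix \(C=A(\hat C)\) as in Lemma 2.2, with \(e=0\). For a face \(N\) of \(C\), put \(\hat N=\hat C\cap A^{-1}(N)\) and
\[
q_N(e)=\inf\{\|b\|\mid b\in\hat N,\ Ab-e\in N\},\qquad e\in N-N .
\]
The function \(q_N\) is finite and sublinear, and it vanishes on \(-N\). Call \(N\) *complete* if \(\hat N\) contains the sum of every absolutely convergent series of its elements. The face \(C\) is complete.

**Lemma 2.3** Let \(N\) be a complete face, and let \(N^*=\{\lambda\in E^*\mid\lambda\ge0\text{ on }N\}\).

(i) For each \(\lambda\in N^*\) there is \(\gamma>0\) such that \(\lambda(Ab)\le\gamma\|b\|\) on \(\hat N\). The face \(N\cap\ker\lambda\) is complete.

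(ii) If \(B\subset N-N\) is nonempty and convex and \(\inf_Bq_N>0\), then some \(\lambda\in N^*\) is positive at every point of \(B\).

(iii) If \(q_N(e)=q_N(-e)=0\), then \(e\in\operatorname{dir}N\).

(iv) \(\operatorname{dir}N=\bigcap_{\lambda\in N^*}\ker\lambda\).

**Proof.** (i) If there is no \(\gamma\), choose \(b_n\in\hat N\) with \(\|b_n\|=2^{-n}\) and \(\lambda(Ab_n)\ge n\). Put \(b=\sum b_n\). Since \(b-b_n\in\hat N\), we get \(\lambda(Ab)\ge n\) for every \(n\), which is impossible.

Now let \(b=\sum b_n\) converge absolutely, with \(b_n\in\hat N\) and \(\lambda(Ab_n)=0\). Then \(0\le\lambda(Ab)\le\gamma\|\sum_{n>j}b_n\|\) for every \(j\), so \(\lambda(Ab)=0\).

(ii) The Mazur–Orlicz theorem (see [15, Lemma 2.1]) says that, for a finite sublinear function \(q\) and a nonempty convex set \(B\), there is a linear \(\lambda\le q\) with \(\inf_B\lambda=\inf_Bq\). Apply it to \(q_N\), and extend \(\lambda\) linearly to \(E\). Since \(q_N=0\) on \(-N\), we have \(\lambda\in N^*\).

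(iii) For \(n\in\mathbb Z\), choose \(b_n\in\hat N\) with \(\|b_n\|\le2^{-|n|}\) and \(Ab_n+ne\in N\). Then \(c=A(\sum b_n)\) satisfies \(c+ne\in N\) for all \(n\).

(iv) Every \(\lambda\in N^*\) vanishes on \(\operatorname{dir}N\). Conversely, suppose that all of them vanish at \(e\). Then \(e\in N-N\), and (ii) gives \(q_N(\pm e)=0\). Apply (iii). □

By (i) and (iv), all the faces \(N_k(f)\), \(f\in\Lambda_r\), and all the faces \(C_k\) are complete.

**Lemma 2.4** Every sequence \((f^n)\) in \(\Lambda_r\) has a common refinement in \(\Lambda_r\).

**Proof.** We construct \(f_1,\dots,f_r\) in turn. Suppose that \(N=N_{k-1}(f)\) is a complete face contained in every \(N_{k-1}(f^n)\). Then \(f_k^n\in N^*\). Let \(\gamma_n\) be its constant in Lemma 2.3(i). The series \(\sum_n2^{-n}\gamma_n^{-1}f_k^n\) converges pointwise on \(N-N\). Let \(f_k\) be a linear extension of its sum. Then \(f_k\in N^*\), and \(N\cap\ker f_k\) is a complete face contained in every \(N_k(f^n)\). □

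**Theorem 2.1 (Alternative theorem)** Suppose the following:

(a) \(C\) is a representable convex cone, and \(r\ge0\);

(b) \(Q=A'(S)\), where \(S\) is a closed convex subset of a separable Fréchet space \(X'\), and \(A':X'\to\tilde E\) is continuous and linear.

Then exactly one of the following holds:

(i) \(Q\cap C_r\ne\emptyset\);

(ii) there is \(f\in\Lambda_r\) with \(Q\cap N_r(f)=\emptyset\).

**Proof.** The alternatives are incompatible by Lemma 2.1(iii), and the case \(r=0\) is trivial. Assume that \(r\ge1\) and that (ii) fails.

Let \(\Sigma\) be the set of sequences \(\sigma\) of positive integers of length \(|\sigma|\le r\). Write \(\sigma n\) for \(\sigma\) followed by \(n\). We shall find \(s\in S\) and vectors \(b_\sigma,d_{\sigma n}\in\hat C\) such that \(A's=Ab_\emptyset\) and
\[
\|b_{\sigma n}\|\le1/n,\qquad Ab_{\sigma n}=Ab_\sigma+Ad_{\sigma n}\qquad(|\sigma|<r,\ n\ge1).\tag{1}
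\]

*Step 1. Such vectors give (i).* We show that \(Ab_\sigma\in C_{r-|\sigma|}\), by downward induction on \(|\sigma|\). This is clear for \(|\sigma|=r\). Suppose that every \(Ab_{\sigma n}\) lies in \(N=C_k\). Since \(N\) is a face, (1) shows that \(Ab_\sigma\) and \(Ad_{\sigma n}\) lie in \(N\). Hence \(q_N(\pm Ab_\sigma)=0\), and Lemma 2.3(iii) gives \(Ab_\sigma\in C_{k+1}\). In particular, \(A's\in Q\cap C_r\).

*Step 2. Large sets.* Enumerate \(\Sigma\) as \(\sigma_0=\emptyset,\sigma_1,\dots\), with each \(\sigma n\) appearing after \(\sigma\). Let
\[
X_j=X'\times X\times(X\times X)^j
\]
be the space of the variables \(s\), \(b_\emptyset\) and \((b_{\sigma_i},d_{\sigma_i})\), \(1\le i\le j\). Give it the maximum of fixed complete metrics on its factors.

For \(f\in\Lambda_r\), call a point of \(X_j\) *\(f\)-null* if \(Ab_{\sigma_i}\in N_{r-|\sigma_i|}(f)\) for \(0\le i\le j\). The \(f\)-null points form a convex set. Call a subset of \(X_j\) *large* if it contains an \(f\)-null point for every \(f\in\Lambda_r\). By Lemma 2.4, if a countable union of sets is large, then one of those sets is large.

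Since (ii) fails, the closed convex set
\[
S_0=\{(s,b_\emptyset)\in S\times\hat C\mid A's=Ab_\emptyset\}
\]
is large.

*Step 3. Adding one relation.* Let \(S_{j-1}\subset X_{j-1}\) be closed, convex and large, and write \(\sigma_j=\sigma n\). Let \(S_j'\) consist of the points of \(S_{j-1}\times\hat C\times\hat C\) that satisfy (1) for this \(\sigma n\). This set is closed and convex. We claim that it is large.

Fix \(f\in\Lambda_r\), and put \(k=r-|\sigma|\) and \(N=N_{k-1}(f)\). Let \(B\) be the set of values of \(Ab_\sigma\) at the \(f\)-null points of \(S_{j-1}\). It is a nonempty convex subset of \(N\).

Suppose that \(\inf_Bq_N>0\). Lemma 2.3(ii) gives \(\lambda\in N^*\) that is positive on \(B\). Let \(g\) be a common refinement of \(f\) and
\[
(f_1,\dots,f_{k-1},\lambda,0,\dots,0)\in\Lambda_r .
\]
The set \(S_{j-1}\) contains a \(g\)-null point. This point is \(f\)-null and has \(\lambda(Ab_\sigma)=0\), a contradiction.

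Thus \(\inf_Bq_N=0\). So there are an \(f\)-null point of \(S_{j-1}\) and \(b,d\in\hat N\) with \(\|b\|\le1/n\) and \(Ab=Ab_\sigma+Ad\). Appending \((b,d)\) gives an \(f\)-null point of \(S_j'\). This proves the claim.

*Step 4. Convergence.* The space \(X_j\) is separable, metrizable and locally convex. Hence \(S_j'\) is a countable union of closed convex sets of diameter at most \(1/j\). Let \(S_j\) be one of them that is large. This completes the recursion.

Choose \(\xi_j\in S_j\). For \(j\ge i\), the projection of \(\xi_j\) to \(X_i\) lies in \(S_i\). Since the diameters tend to zero, each coordinate of \(\xi_j\) converges. Since each \(S_i\) is closed, the limits satisfy \(s\in S\), \(A's=Ab_\emptyset\) and all the relations (1), with the vectors in \(\hat C\). □

**Corollary 2.1** If \(C\) is representable, \(1\le k\le r\) and \(e\in E\setminus E_k\), then \(e\notin\operatorname{dir}N_{k-1}(f)\) for some \(f\in\Lambda_r\).

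**Proof.** The set \(Q=\{c\mid c+ne\in C\text{ for all }n\in\mathbb Z\}\) is the image of the closed convex set
\[
\{(b_n)\in\hat C^{\mathbb Z}\mid Ab_n=Ab_0+ne\text{ for all }n\}\subset X^{\mathbb Z}
\]
under \((b_n)\mapsto Ab_0\). It misses \(C_{k-1}\) by Lemma 2.1(ii). Apply Theorem 2.1 with length \(k-1\), and complete the resulting tuple with zeros. □

**Remark 2.1** The tuple in Theorem 2.1(ii) must in general depend on \(Q\). The cone \(C=\ell^\infty_+ +c_0\) is representable in \(\mathbb R^{\mathbb N}\), and \(C_1=c_0\). But no \(f\in\Lambda_1\) has \(N_1(f)=c_0\). Indeed, such an \(f\) is positive on the indicators of only countably many members of an almost disjoint family.

## 3. Optimality Conditions

Let \(Y,Z,W\) be linear spaces. Let \(Y_+\ne\{0\}\) be a pointed convex cone in \(Y\), and let \(Z_+\) be a convex cone in \(Z\). Put \(Y_{++}=Y_+\setminus\{0\}\). Given set-valued maps \(F,G,H\) from a set \(D\) to \(Y,Z,W\), consider
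\[
\min F(x)\quad\text{subject to}\quad G(x)\cap(-Z_+)\ne\emptyset,\quad 0\in H(x),\quad x\in D.\tag{P}
\]
Let \(K\) be the feasible set.

**Definition 3.1** A pair \((x_0,y_0)\) with \(x_0\in K\) and \(y_0\in F(x_0)\) is *efficient* if \((y_0-F(K))\cap Y_{++}=\emptyset\).

Fix \(x_0\in K\) and \(y_0\in F(x_0)\). Put \(V=Z\times W\), \(E=Y\times V\), and
\[
\Omega=\bigcup_{x\in D}(F(x)+Y_+)\times(G(x)+Z_+)\times H(x),\qquad C=\operatorname{cone}\bigl(\Omega-(y_0,0)\bigr).
\]
Feasibility of \(x_0\) gives \(Y_+\times Z_+\times\{0\}\subset C\). Our hypothesis is the following.

**(H)** The cones \(C\) and \(Y_+\times\{0\}\) are representable in one Hausdorff topological vector space containing \(E\).

By Lemma 2.2, (H) holds for every *separable closed convex problem*. By this we mean that \(Y,Z,W\) are separable Banach spaces, \(D\) lies in a separable Banach space, \(Y_+\) is closed, and
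\[
\{(x,y,z,w)\mid x\in D,\ y\in F(x)+Y_+,\ z\in G(x)+Z_+,\ w\in H(x)\}
\]
is closed and convex.

Hypothesis (H) also allows \(Z=\ell^\infty\) with its usual cone, when \(G=(g_n)\) has lower semicontinuous convex coordinates and the remaining data are closed and convex as above. Embed \(Z\) in \(\mathbb R^{\mathbb N}\), and write \(z_n=2^nu_n\) with \((u,\rho)\in\ell^2\times\mathbb R\) and \(|u_n|\le2^{-n}\rho\).

With \(E_k\) as in Definition 2.1, put
\[
Y_k=\{y\in Y\mid(y,0)\in E_k\}.
\]

**Theorem 3.1** Suppose that \(x_0\in K\), \(y_0\in F(x_0)\), (H) holds, and \(r\ge1\). Then the following are equivalent:

(i) \(Y_r\cap Y_{++}=\emptyset\);

(ii) there are \((y_i^*,z_i^*,w_i^*)\in Y^*\times Z^*\times W^*\), \(1\le i\le r\), such that \((\langle p,y_i^*\rangle)_{i\le r}>_{\rm lex}0\) for all \(p\in Y_{++}\), and
\[
\bigl(\langle y-y_0,y_i^*\rangle+\langle z,z_i^*\rangle+\langle w,w_i^*\rangle\bigr)_{i\le r}\ge_{\rm lex}0\qquad\text{for all }(y,z,w)\in\Omega .
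\]

**Proof.** Condition (i) says that \(C_r\) misses \(Y_{++}\times\{0\}\). Condition (ii) says that \(N_r(f)\) misses this set for some \(f\in\Lambda_r\). So (ii) implies (i) by Lemma 2.1(iii).

Assume (i), and write \(Y_+\times\{0\}=A'(S)\) as in Definition 2.3. Intersecting \(S\) with small closed balls, we write \(S\setminus\ker A'\) as a countable union of closed convex sets \(S^n\). Theorem 2.1 gives \(f^n\in\Lambda_r\) with \(A'(S^n)\cap N_r(f^n)=\emptyset\). A common refinement of the \(f^n\) gives (ii). □

The case \(r=1\) gives the Kuhn–Tucker conditions of [3] with a strictly positive weight. No cone is required to have interior points.

**Corollary 3.1** Suppose that \(x_0\in K\), \(y_0\in F(x_0)\), and (H) holds. Then the following are equivalent:

(i) \(C\) contains no line with direction in \(Y_{++}\times\{0\}\);

(ii) there are linear functionals \(y^*,z^*,w^*\), with \(y^*>0\) on \(Y_{++}\) and \(z^*\ge0\) on \(Z_+\), such that
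\[
\inf_{x\in D}\bigl(\langle F(x),y^*\rangle+\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\bigr)=\langle y_0,y^*\rangle,\qquad\inf\langle G(x_0),z^*\rangle=0 .
\]

**Proof.** Condition (ii) implies Theorem 3.1(ii) with \(r=1\). Conversely, take the functionals given there. Since \(\{0\}\times Z_+\times\{0\}\subset C\), we have \(z^*\ge0\) on \(Z_+\). Taking \(x=x_0\), \(y=y_0\) and \(w=0\) shows that \(z^*\ge0\) on \(G(x_0)\). Hence \(z^*\) vanishes on the nonempty set \(G(x_0)\cap(-Z_+)\). Both equalities follow. □

## 4. Lagrangian Multipliers

For linear operators \(T:Z\to Y\) and \(M:W\to Y\), define
\[
L(x,T,M)=F(x)+T(G(x)+Z_+)+M(H(x)).
\]
Note that \(y_0\in L(x_0,T,M)\).

**Definition 4.1** Let \(V_0\) be a subspace of \(V\). A *multiplier on \(V_0\)* is a linear operator \(R:V_0\to Y\) such that
\[
y+Rv\notin y_0-Y_{++}\qquad\text{for all }(y,v)\in\Omega\text{ with }v\in V_0 .
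\]
A *Lagrangian multiplier* is a multiplier on \(V\).

Thus \(R(z,w)=Tz+Mw\) is a Lagrangian multiplier exactly when \((x_0,y_0)\) is efficient for the unconstrained problem \(\min_{x\in D}L(x,T,M)\). A multiplier on \(\{0\}\) exists exactly when \((x_0,y_0)\) is efficient for (P). If \(T(Z_+)\subset Y_+\), deleting the slack \(Z_+\) from \(L\) does not change the notion of multiplier, and we recover the Lagrangian of [3].

For efficient solutions, requiring \(T\) to be positive would exclude very regular problems.

**Example 4.1** Let \(Y_+=\mathbb R^2_+\), and minimize \((u^2-x,\ u+x)\) over \((u,x)\in\mathbb R^2\) subject to \(x\le0\). For \(T=(1,-1)\) and slack \(z\ge0\), the Lagrangian equals \((u^2+z,\ u-z)\). So \(T\) is a multiplier at the origin.

It is the only one. For \(T=(1+\alpha,-1+\beta)\) and zero slack, the Lagrangian equals \((u^2+\alpha x,\ u+\beta x)\). If \(\alpha\ne0\), take \(x=-u^2/\alpha\) with \(u<0\) small. If \(\alpha=0\ne\beta\), take \(u=0\) and \(x=-\beta\). In both cases the value lies in \(-Y_{++}\).

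**Theorem 4.1** Suppose the following:

(a) \(x_0\in K\) and \(y_0\in F(x_0)\);

(b) \(\dim Y=m<\infty\);

(c) (H) holds, as it does for every separable closed convex problem.

Then the following are equivalent:

(i) there is a Lagrangian multiplier;

(ii) there is a multiplier on every subspace of \(V\) of dimension at most \(m\);

(iii) \(\dim Y_{k+1}<m-k\) for every \(k\in\{0,\dots,m-1\}\) such that \(Y_k\cap Y_{++}\ne\emptyset\).

**Proof.** (i) implies (ii) by restriction.

*(ii) implies (iii).* Let \(k<m\) and \(p\in Y_k\cap Y_{++}\). Then \((p,0)\in C_k\). Choose \(c\in C_k\) such that \(c+\mathbb R(y,0)\subset C\) for every \(y\) in a basis of \(Y_{k+1}\). Put \(c_k=c+(p,0)\). For \(i=k,\dots,1\), choose
\[
c_{i-1}\in C_{i-1}\quad\text{with}\quad c_{i-1}+\mathbb Rc_i\subset C .
\]
The \(V\)-components of \(c_0,\dots,c_k\) span a subspace \(V_0\) of dimension at most \(m\). Let \(R\) be a multiplier on \(V_0\). Put
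\[
\Phi(y,v)=y+Rv,\qquad C'=\Phi\bigl(C\cap(Y\times V_0)\bigr).
\]
Then \(C'\) is a convex cone in \(Y\) that contains \(p\) but not \(-p\). Let \(E_i'\) and \(C_i'\) be obtained from \(C'\) by Definition 2.1.

Lemma 2.1(i) and (ii) give successively \(\Phi c_i\in C_i'\) for \(i=0,\dots,k\), and then \(Y_{k+1}\subset E_{k+1}'\). Since \(\Phi c_k=\Phi c+p\) and \(C_k'\) is a face, we also have \(p\in C_k'\).

Consequently none of \(C_0',\dots,C_k'\) is a subspace. Since \(Y\) is finite dimensional, for each \(i\le k\) some linear functional is nonnegative and not identically zero on \(C_i'\subset E_i'\). It vanishes on \(E_{i+1}'\), so \(\dim E_{i+1}'<\dim E_i'\). Therefore
\[
\dim Y_{k+1}\le\dim E_{k+1}'\le m-k-1 .
\]

*(iii) implies (i).* Let \(r\) be the least index with \(Y_r\cap Y_{++}=\emptyset\). By (iii), this index exists, \(1\le r\le m\), and
\[
\dim Y_k\le m-k\qquad(1\le k\le r).\tag{2}
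\]
Theorem 3.1 gives \(f\in\Lambda_r\) with
\[
N_r(f)\cap(Y_{++}\times\{0\})=\emptyset.\tag{3}
\]

Put \(Y_k(f)=\{y\mid(y,0)\in\operatorname{dir}N_{k-1}(f)\}\). These subspaces contain \(Y_k\), and they can only shrink when \(f\) is refined. If \(Y_k(f)\ne Y_k\), then Corollary 2.1 and Lemma 2.4 give a refinement that lowers \(\dim Y_k(f)\). After finitely many refinements,
\[
Y_k(f)=Y_k\qquad(1\le k\le r).\tag{4}
\]
Both (3) and (4) persist under further refinement.

Write \(y_k^*=f_k(\cdot,0)\). We make these functionals linearly independent, one at a time. Suppose that \(y_1^*,\dots,y_{k-1}^*\) are independent. Their common kernel has dimension \(m-k+1\). By (2) and (4), it contains a vector \(y\notin Y_k(f)\). Lemma 2.3(iv) gives a functional \(\lambda\ge0\) on \(N_{k-1}(f)\) with \(\lambda(y,0)\ne0\).

If \(\langle y,y_k^*\rangle=0\), replace \(f_k\) by \(f_k+\lambda\). This replaces \(N_i(f)\) by \(N_i(f)\cap\ker\lambda\) for \(i\ge k\). So the new tuple belongs to \(\Lambda_r\) and refines the old one. In either case we now have \(\langle y,y_k^*\rangle\ne0\), and \(y_1^*,\dots,y_k^*\) are independent.

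After \(r\) steps, choose \(e_1,\dots,e_r\in Y\) with \(\langle e_j,y_i^*\rangle=\delta_{ij}\), and define
\[
Rv=\sum_{i=1}^rf_i(0,v)\,e_i .
\]
For \((y,v)\in C\), we have \((\langle y+Rv,y_i^*\rangle)_{i\le r}=f(y,v)\ge_{\rm lex}0\). By (3), \((\langle p,y_i^*\rangle)_{i\le r}>_{\rm lex}0\) for every \(p\in Y_{++}\). Hence \(y+Rv\notin-Y_{++}\), and \(R\) is a Lagrangian multiplier. □

**Example 4.2** The bound \(m\) in (ii) cannot be lowered. Let \(Y=W=\mathbb R^m\), \(Y_+=\mathbb R^m_+\), \(Z=\{0\}\), \(x_0=0\), and
\[
D=\{(w,t)\in\mathbb R^{m+1}\mid(w,t)\ge_{\rm lex}0\},\qquad F(w,t)=(0,\dots,0,t),\qquad H(w,t)=w .
\]
The cone \(D\) is the sum of the cones generated by the affine sets \(\{x_1=\dots=x_{j-1}=0,\ x_j=1\}\). So (H) holds by Lemma 2.2. For \(1\le k\le m\),
\[
E_k=\{(y,w)\mid y_1=\dots=y_{m-1}=0,\ w_1=\dots=w_k=0\}.
\]
Thus \(Y_m\) is the last coordinate axis, and (iii) fails at \(k=m-1\).

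Now let \(V_0\) have dimension \(d<m\). Let \(w_{i_1},\dots,w_{i_d}\), in increasing order of index, be the coordinates that are not linear combinations of earlier ones on \(V_0\). The first nonzero coordinate of a vector of \(V_0\) is among them. Put \(Rw=(w_{i_1},\dots,w_{i_d},0,\dots,0)\). Then \(F(w,t)+Rw\ge_{\rm lex}0\) whenever \((w,t)\in D\) and \(w\in V_0\). So \(R\) is a multiplier on \(V_0\).

## 5. Problems outside the Hypothesis

We use Sierpiński's form [16] of the continuum hypothesis (CH). Let \(\Delta\) be a set of the cardinality of the continuum. Then CH is equivalent to the following statement.

**(S)** There are countable sets \(\Gamma(s)\subset\Delta\), \(s\in\Delta\), such that \(t\in\Gamma(s)\) or \(s\in\Gamma(t)\) for all \(s,t\in\Delta\).

Indeed, under CH take the closed initial segments of a well-ordering of type \(\omega_1\). If CH fails, take \(\Delta_1\subset\Delta\) of cardinality \(\aleph_1\) and \(t\notin\bigcup_{s\in\Delta_1}\Gamma(s)\). Then (S) would give \(\Delta_1\subset\Gamma(t)\), which is impossible. When (S) holds, \(p_s\) denotes a probability on \(\Gamma(s)\) that is positive at every point, extended by zero to \(\Delta\).

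We first drop separability. Let \((B_j)_{j\in J}\) be a nonempty family of infinite subsets of a countable set \(I\). Take \(Y_+=\mathbb R^2_+\), \(Z=\ell^\infty(I)\) with its usual cone, and no equality constraint. On \(D=\mathbb R\times c_0(I)\times\ell^1(J)\), put
\[
F(\xi,u,a)=\Bigl(\xi,\ \sum_ja_j\Bigr),\qquad G(\xi,u,a)=u+\sum_ja_j^2\,\mathbf 1_{B_j}-\xi\mathbf 1 .\tag{5}
\]
These maps are continuous and convex. Slater's condition holds, since \(G(1,0,0)=-\mathbf 1\). Let \(x_0=0\) and \(y_0=0\).

By a *mean* we understand a positive linear functional \(\mu\) on \(Z\) that vanishes on \(c_0(I)\) and satisfies \(\mu(\mathbf 1)=1\). We write \(\mu(B)\) for \(\mu(\mathbf 1_B)\).

**Lemma 5.1** Problem (5) has a multiplier on every finite dimensional subspace of \(Z\). It has a Lagrangian multiplier if and only if some mean is positive on every \(B_j\). In that case the multiplier can be chosen positive.

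**Proof.** For a mean \(\mu\), put \(f_\mu(y,z)=y_1+\mu(z)\). At a point \((y,z)\in\Omega\) coming from \((\xi,u,a)\),
\[
f_\mu(y,z)\ge\sum_ja_j^2\mu(B_j),\qquad y_2\ge\sum_ja_j .\tag{6}
\]
If every \(\mu(B_j)\) is positive, (6) shows that \(Tz=(\mu(z),0)\) is a positive Lagrangian multiplier.

Let \(V_0\) be finite dimensional. Choose finitely many means whose functionals \(f_\mu\) span the restrictions of all the \(f_\mu\) to \(Y\times V_0\). Let \(\bar\mu\) be their average. If \(f_{\bar\mu}\) vanishes at a point of \(\Omega\cap(Y\times V_0)\), then all the \(f_\mu\) vanish there. Every infinite set has mass 1 for some mean, so (6) gives \(a=0\) and \(y_2\ge0\). Thus \(z\mapsto(\bar\mu(z),0)\) is a multiplier on \(V_0\).

Finally, let \(T=(\mu,\mu')\) be any Lagrangian multiplier. The convex set \(\{y+Tz\mid(y,z)\in\Omega\}\) misses the open negative quadrant. So some nonzero \((\alpha,\beta)\ge0\) is nonnegative on it. The set contains
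\[
\bigl(\tau^2\mu(B_j),\ \tau+\tau^2\mu'(B_j)\bigr)\qquad(\tau\in\mathbb R,\ j\in J).\tag{7}
\]
Small negative \(\tau\) forces \(\beta=0\). Hence \(\xi+\mu(u-\xi\mathbf 1+z)\ge0\) for all \(\xi\in\mathbb R\), \(u\in c_0(I)\) and \(z\ge0\). This says that \(\mu\) is a mean. If \(\mu(B_j)=0\), then (7) lies in \(-Y_{++}\) for small \(\tau<0\), which is impossible. □

An uncountable almost disjoint family \((B_j)\) therefore shows that Theorem 4.1 is false in nonseparable Banach spaces. A standard construction of independent sets, going back to Hausdorff, gives more.

Let \(\Delta=\{0,1\}^{\mathbb N}\). Let \(I\) consist of all pairs \((n,\varphi)\), where \(\varphi\) maps \(\{0,1\}^n\) to itself. Writing \(s|n\) for the first \(n\) terms of \(s\), put
\[
U_{st}=\{(n,\varphi)\in I\mid\varphi(s|n)=t|n\},\qquad B_{st}=U_{st}\cup U_{ts}\qquad(s,t\in\Delta).
\]

**Theorem 5.1** For the family \((B_{st})\), the origin is efficient for problem (5). It has a Lagrangian multiplier if and only if CH holds. The same is true of positive Lagrangian multipliers.

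**Proof.** We apply Lemma 5.1. Efficiency is the case \(V_0=\{0\}\).

Suppose that a mean \(\mu\) is positive on every \(B_{st}\). For fixed \(s\), the sets \(U_{st}\) have pairwise finite intersections. So \(\Gamma(s)=\{t\mid\mu(U_{st})>0\}\) is countable, and (S) holds.

Conversely, assume (S). For a finite set \(\Theta\subset\Delta\), choose \(n\ge|\Theta|\) such that the strings \(s|n\), \(s\in\Theta\), are distinct. Draw points \(t_s\) independently with laws \(p_s\). Put \(\varphi(s|n)=t_s|n\) for \(s\in\Theta\), and fix the other values of \(\varphi\) arbitrarily. The law \(\mu_\Theta\) of \((n,\varphi)\) satisfies
\[
\mu_\Theta(U_{st})\ge p_s(t)\qquad(s\in\Theta,\ t\in\Delta).
\]
Let \(\mu\) be a weak* cluster point of the net \((\mu_\Theta)\). It is a mean, because \(n\to\infty\). Moreover, \(\mu(B_{st})\ge\max\{p_s(t),p_t(s)\}>0\). □

**Remark 5.1** Theorem 4.1 also fails in separable Fréchet spaces. Take \(D=\ell^2\), \(F(a)=(0,\sum2^{-n}a_n)\) and \(G(a)=(a_n^2)_n\in Z=\mathbb R^{\mathbb N}\), with the usual cones and \(x_0=0\). The argument of Lemma 5.1, with coordinate functionals in place of means, gives multipliers on all finite dimensional subspaces. It also shows that a Lagrangian multiplier requires a positive functional \(\mu\) on \(\mathbb R^{\mathbb N}\) with \(\mu(e_n)>0\) for every unit vector \(e_n\). Evaluation at \((n/\mu(e_n))_n\) shows that there is none.

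Next we keep separable Banach spaces and continuous data, but assume only that the image generates a convex cone. This implies generalized subconvexlikeness in the sense of [3].

**Theorem 5.2** There are continuous maps \(F:[0,1]\to\mathbb R\) and \(H:[0,1]\to\ell^2\), and a point \(x_0\) with \(F(x_0)=0\) and \(H(x_0)=0\), such that:

(i) the image of \((F,H)\) generates a convex cone;

(ii) \(x_0\) minimizes \(F\) subject to \(H(x)=0\), and there is a multiplier on every finite dimensional subspace;

(iii) a Lagrangian multiplier exists if and only if CH holds.

**Proof.** Take \(\Delta=[0,1/2]\). The vectors \(\psi_{st}=(s^it^j)_{i,j\ge0}\in\ell^2\), \(s,t\in\Delta\), depend continuously on \((s,t)\). They are linearly independent, by polynomial interpolation. In \(W=\ell^2\oplus\ell^2\cong\ell^2\), put \(u_{st}=(\psi_{st},0)\) and \(v_{st}=(0,\psi_{st})\). Let \(C\subset\mathbb R\times W\) be the convex cone generated by
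\[
\Bigl(1,\ -\sum_{t\in\Theta}u_{st}\Bigr),\qquad\bigl(-n,\ n^2(u_{st}+u_{ts})+v_{st}\bigr),\tag{8}
\]
where \(s,t\in\Delta\), \(n\ge1\), and \(\Theta\subset\Delta\) is finite, possibly empty.

The cone \(C\) is a countable union of compact sets. Scale the \(n\)-th of these sets into the ball of radius \(1/n\), take the union, and add 0. This gives a compact set that generates \(C\) as a cone. Map the Cantor set continuously onto it, and extend the map affinely across the complementary intervals. We obtain a continuous curve \((F,H):[0,1]\to C\) that generates \(C\) and vanishes at some point \(x_0\). Since \((1,0)\in C\), this is also the cone \(C\) of Section 3. This proves (i).

By (8), a Lagrangian multiplier is a functional \(w^*\) such that
\[
\sum_{t\in\Theta}w^*(u_{st})\le1,\qquad n^2w^*(u_{st}+u_{ts})+w^*(v_{st})\ge n\tag{9}
\]
for all the indices. The first inequalities make \(\Gamma(s)=\{t\mid w^*(u_{st})>0\}\) countable. The second force \(w^*(u_{st})+w^*(u_{ts})>0\). So (S) holds.

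Conversely, assume (S). By linear independence we may prescribe
\[
w^*(u_{st})=p_s(t),\qquad w^*(v_{st})=\frac1{4(p_s(t)+p_t(s))}.
\]
Then (9) holds, since \(n^2\delta+1/(4\delta)\ge n\) for \(\delta>0\). This proves (iii).

Without CH, the same formulas solve (9) for indices in any countable set \(\Delta_0\), on taking \(\Gamma(s)=\Delta_0\). If \(V_0\) is finite dimensional, a countable dense subset of \(C\cap(\mathbb R\times V_0)\) involves only countably many generators (8). So some \(w^*\) satisfies \(y+w^*(w)\ge0\) on this dense subset. Its restriction to \(V_0\) is continuous, and is therefore a multiplier on \(V_0\). The case \(V_0=\{0\}\) shows that \(x_0\) is optimal. This proves (ii). □

Since CH is independent of ZFC [17], provided ZFC is consistent, the usual axioms do not decide whether the problems of Theorems 5.1 and 5.2 have Lagrangian multipliers.

## References

[1] J. M. Borwein, A Lagrange multiplier theorem and a sandwich theorem for convex relations, *Math. Scand.* 48 (1981), 189–204.

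[2] H. W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions, *J. Optim. Theory Appl.* 54 (1987), 489–501.

[3] Y. Huang and Z. Li, Optimality conditions and Lagrangian multipliers of vector optimization with set-valued maps in linear spaces, *OR Transactions* 5 (2001), 63–69.

[4] M. Adán and V. Novo, Proper efficiency in vector optimization on real linear spaces, *J. Optim. Theory Appl.* 121 (2004), 515–540.

[5] E. Hernández, B. Jiménez and V. Novo, Weak and proper efficiency in set-valued optimization on real linear spaces, *J. Convex Anal.* 14 (2007), 275–296.

[6] D. V. Cuong, B. S. Mordukhovich, N. M. Nam and A. Cartmell, Algebraic core and convex calculus without topology, arXiv:2001.00276.

[7] P. D. Khanh, V. V. H. Khoa and T. H. Mo, Algebraic Farkas lemma and strong duality for perturbed conic linear programming, arXiv:2601.10390.

[8] J. E. Martínez-Legaz, Lexicographical order and duality in multiobjective programming, *European J. Oper. Res.* 33 (1988), 342–348.

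[9] F. García-Castaño and M. A. Melguizo Padial, A set-valued Lagrange theorem based on a process for convex vector programming, arXiv:2401.10161.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] G. J. O. Jameson, Convex series, *Proc. Cambridge Philos. Soc.* 72 (1972), 37–47.

[12] J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981), 495–530.

[13] E. Jouini, C. Napp and W. Schachermayer, Arbitrage and state price deflators in a general intertemporal framework, *J. Math. Econom.* 41 (2005), 722–734.

[14] B. D. Miller, The graph-theoretic approach to descriptive set theory, *Bull. Symbolic Logic* 18 (2012), 554–575.

[15] S. Simons, Bootstrapping the Mazur–Orlicz–König theorem, arXiv:1512.08020.

[16] W. Sierpiński, *Hypothèse du continu*, Monografie Matematyczne 4, 1934.

[17] T. Jech, *Set Theory*, 3rd ed., Springer, 2003.
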